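# Optimal Flocking Time and Transport Distance in Spatially Extended Nonlinear Cucker–Smale Models with Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a Cucker–Smale flock with discrete $p$-Laplacian coupling, $p\in(1,2)$, can be aligned by choosing its time-varying graph under a degree bound $k$ and a volume bound $V$. Graphs may be disconnected and may switch rapidly. We assume that velocities are bounded and that every cell of unit size holds about $\rho\ge k$ agents, with a fixed fraction in each velocity orthant around the mean. In the regime of flocking times below a small constant, we determine the optimal time up to constant factors, for every such initial state, every dimension and every decay exponent $\beta>0$. It is the value of a static transport problem. For $\beta>1$ it has order

$$\frac{(1+\ell_\infty)^{\gamma}}{k}+\frac{N(1+\ell_\gamma)^{\gamma}}{V},\qquad \gamma=\min(\beta,p),$$

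where $\ell_\infty$ and $\ell_\gamma$ are a maximal and a mean transport distance of the initial momentum. The constants depend neither on the number $N$ of agents nor on the diameter of the flock. For independent random data in the plane with $\beta>1$ and $\rho\ge C\log N$, the factor $1+\ell_\infty$ stays bounded exactly when $\rho\gtrsim(\log N)^{3/2}$. For suitable densities and rapidly decaying weights, every graph sequence chosen without knowledge of the velocities, including the complete graph, is slower by a power of $N$.

## I. Introduction

A large flock aligns its velocities even though each member interacts strongly with only a small part of it. The Cucker–Smale (C-S) model [1] describes this process by pairwise attraction of velocities, with a weight that decays with distance at a rate $\beta$. When the attraction has the form of a discrete $p$-Laplacian with $p\in(1,2)$, alignment can be completed in finite time [2], [3]. Finite-time convergence is also known for several classes of switching networks [4], [5].

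In an engineered swarm, connections are scarce and the network can be chosen. Song and Park [6] accordingly treated the graph as a control and asked how many connections a deadline requires. For $N$ agents with velocity fluctuations of order one and graph volume at most $V$, their theorem gives the lower bound $T\gtrsim N^{1-p}V^{p/2-1}$ on the flocking time. They also trained a reinforcement learning policy to choose edges from the observed state, starting from random positions and velocities.

That bound involves neither the positions nor $\beta$, and no graph selection is shown to attain it. Other work addresses different parts of the problem. Optimal switching between linear consensus protocols is studied by variational methods in [7], with explicit results for two or three agents. Existence and approximation of optimal graphon controls are proved in [8]. In distributed averaging, data-dependent weights improve worst-case convergence [9], and routing messages along paths avoids diffusive slowdown [10]. Random initial values allow fast approximate consensus [11]. These results do not give the optimal time to exact alignment for a given flock that is much wider than its interaction length.

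Two questions therefore remain. Which feature of the initial state determines the optimal flocking time? How much is gained by observing the velocities before choosing the graph?

We answer them for *regular* initial states. In such a state, velocities are bounded, each cell of unit size contains about $\rho$ agents, and each cell has a fixed fraction of its agents in every velocity orthant around the mean. As in the experiments of [6], connectivity is not imposed. We consider short deadlines, during which agents move a bounded distance relative to one another.

Our contributions are the following. First, for degree bounds $k\le\rho$ and all $\beta>0$, we prove that the optimal flocking time is comparable to the value $\Theta$ of a static transport problem, provided that $\Theta$ is below a constant (Theorem 3.1). For $\beta>d+p$, this also gives the optimal time when no budget is imposed (Corollary 3.5). Second, we show that adding local velocity variance can shorten the optimal time by a power of the diameter (Remark 3.6). Third, we evaluate $\Theta$ for independent random data with $d\ge2$ and $\rho\ge C\log N$, apart from one borderline case where we give an upper bound (Theorem 4.1). In the plane with $\beta>1$, the answer is governed by the Leighton–Shor matching length [12]. Fourth, for velocity laws with a density bounded below on some ball, we prove a lower bound for all velocity-independent graph sequences (Theorem 4.2). It shows that observing the velocities can gain a power of $N$.

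Section II collects the model and the tools. Section III proves the deterministic results, Section IV treats random initial data, and Section V discusses their scope.

## II. Background

We write $|\cdot|$ for the maximum norm of a vector and for the cardinality of a set. The conjugate exponent of $q$ is $q'$. Throughout,

$$p\in(1,2),\qquad \beta>0,\qquad \gamma=\min(\beta,p).$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,p,\beta$ and a regularity parameter $K\ge1$, unless indicated otherwise.

### A. The Nonlinear C-S Model on a Dynamic Network

The positions and velocities $x_i,v_i\in\mathbb R^d$ of $N$ agents satisfy

$$x_i'=v_i,\qquad v_i'=\sum_{j}A_{ij}(t)\,\psi_{ij}\,\Gamma(v_j-v_i),\qquad \psi_{ij}=(1+\|x_i-x_j\|_2^2)^{-\beta/2}.\tag{2.1}$$

Here $\Gamma(s)=|s|^{p-2}s$ acts on each coordinate, as in [6].

A *schedule* is a piecewise constant family $A(t)$ of adjacency matrices of simple undirected graphs $\mathcal G(t)$, with finitely many switches. We put $\deg_i=\sum_jA_{ij}$ and $\operatorname{vol}(\mathcal G)=\sum_i\deg_i$. A schedule *flocks by time $T$* if all velocities are equal at time $T$. Relative positions are constant from then on.

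System (2.1) also makes sense for bounded measurable symmetric weights $A_{ij}\ge0$. The range of each velocity coordinate cannot expand, and a group with no edges to its complement conserves its momentum. Solutions exist globally. They are unique by Grönwall's inequality, because $\Gamma$ is increasing and $\psi_{ij}$ is Lipschitz in the positions. We call $A_{ij}\psi_{ij}$ the *effective weight* of a pair.

**Lemma 2.1** (*Complete Graphs and Paths*). Consider an isolated group of $M$ agents with velocity diameter $D$. On a complete graph with all effective weights equal to $\lambda/M$, it aligns within time $CD^{2-p}/\lambda$. On a path with effective weights at least $\lambda$, it aligns within time $CM^pD^{2-p}/\lambda$.

*Proof.* Consider one coordinate $u$, with diameter $D(t)$. For the complete graph, the inequality
$$(\max u-u_j)^{p-1}+(u_j-\min u)^{p-1}\ge D^{p-1}$$
gives $D'\le-\lambda D^{p-1}$ almost everywhere. For the path, let $E=M^{-1}\sum_i(u_i-\bar u)^2\le D^2$. Hölder's inequality gives $\sum_i|u_{i+1}-u_i|^p\ge M^{1-p}D^p$, so $E'\le-2\lambda M^{-p}E^{p/2}$. Integration proves both claims. $\blacksquare$

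The next lemma is the classical chattering principle of control theory, with degree constraints.

**Lemma 2.2** (*Fractional Weights*). Let $\kappa_i$ be positive integers. Suppose that symmetric measurable weights on a bounded time interval satisfy
$$0\le a_{ij}(t)\le\tfrac12,\qquad \sum_ja_{ij}(t)\le\tfrac12\kappa_i .$$
Then the solution with weights $a$ is a uniform limit of solutions for schedules with $\deg_i\le\kappa_i$. These schedules use only pairs with $a_{ij}\not\equiv0$.

*Proof.* First let $a$ be constant. Split the agents into two classes uniformly at random. Give weight $2a_{ij}$ to separated pairs and weight zero to the others. The expected weights are $a$. For each split, the weights lie in $[0,1]$, have degrees at most $\kappa_i$, and are supported on a bipartite graph. These constraints define an integral polytope, since bipartite incidence matrices are totally unimodular [13]. Hence $a$ is a convex combination of graphs of the required kind.

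In general, divide time into short intervals and decompose the average of $a$ on each one. Use the resulting graphs for the corresponding fractions of that interval. As the mesh tends to zero, the schedules converge weakly to $a$. The Arzelà–Ascoli theorem and uniqueness give uniform convergence of the solutions. $\blacksquare$

### B. Flows and Transport Distances on a Grid

Let $\Lambda=\{1,\dots,n\}^d$ be the nearest-neighbor grid. Its vertices are called *cells*, and $\partial S$ is the set of grid edges leaving $S\subset\Lambda$. For functions on $\Lambda$, write $f(S)=\sum_{z\in S}f(z)$ and $\langle f,\phi\rangle=\sum_zf(z)\phi(z)$.

A *flow* is an antisymmetric array $(J_{zw})_{z,w\in\Lambda}$, with divergence $\operatorname{div}J(z)=\sum_wJ_{zw}$. It is *local* if it is supported on grid edges. For a scalar function $f$ with $f(\Lambda)=0$, define

$$\|f\|_{-1,q}=\min\{\|J\|_q:\ J\text{ local},\ \operatorname{div}J=f\}=\max\{\langle f,\phi\rangle:\ \|\nabla\phi\|_{q'}\le1\}.\tag{2.2}$$

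The norms are taken over grid edges, and the equality is finite-dimensional duality. By the coarea formula,
$$\|f\|_{-1,\infty}=\max_{\emptyset\ne S\ne\Lambda}\frac{f(S)}{|\partial S|}.$$

For $g\ge0$ on grid edges, let $\mathcal Mg(z)$ be the maximum over integers $r\ge1$ of $r^{-d}$ times the sum of $g$ over the edges in $\{w:|w-z|\le r\}$. The Hardy–Littlewood inequalities [14] state that

$$|\{\mathcal Mg>s\}|\le C\|g\|_1/s,\qquad \|\mathcal Mg\|_q\le C_q\|g\|_q\quad(1<q\le\infty).\tag{2.3}$$

We also use the standard pointwise inequality (see [15])

$$|\phi(z)-\phi(w)|\le|z-w|\,\big(G_\phi(z)+G_\phi(w)\big),\qquad G_\phi=C\,\mathcal M|\nabla\phi| .\tag{2.4}$$

On the grid, as in $\mathbb R^d$, it follows by summing the $L^1$ Poincaré inequality over balls of dyadic radii around $z$ and $w$.

For two mass distributions on $\Lambda$ with equal totals, $W_\infty$ denotes the least $s$ such that one can be transported to the other with no mass moving farther than $s$.

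**Lemma 2.3** (*Matching Length*). If $f_1,f_2:\Lambda\to[1/K,K]$ have equal sums, then
$$1+\|f_1-f_2\|_{-1,\infty}\asymp1+W_\infty(f_1,f_2).$$

*Proof.* Take a transport of range $s\ge1$ and a set $S$. By (2.4), any mass that leaves $S$ starts or ends in $\{G_{1_S}\ge1/(2s)\}$. By (2.3), this set has at most $Cs|\partial S|$ cells. Hence $(f_1-f_2)(S)\le Cs|\partial S|$.

Conversely, put $\ell=\|f_1-f_2\|_{-1,\infty}$ and $s=\lfloor2dK\ell\rfloor+1$. Let $S_j$ be the $j$-neighborhood of $S$, so that $|S_{j+1}\setminus S_j|\ge|\partial S_j|/(2d)$. Choose $0\le j<s$ minimizing $|\partial S_j|$. Then
$$f_2(S_s)-f_1(S)=f_2(S_s\setminus S_j)+(f_2-f_1)(S_j)+f_1(S_j\setminus S)\ge\Big(\frac{s}{2dK}-\ell\Big)|\partial S_j|\ge0 .$$
This is Hall's condition for a transport of range $s$. $\blacksquare$

The next lemma is a dual form of a familiar interpolation property of Sobolev spaces [16]. Its proof uses Lipschitz truncation [17].

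**Lemma 2.4** (*One Flow for Two Norms*). Let $1<q<\infty$ and $f(\Lambda)=0$. There is a local flow with $\operatorname{div}J=f$ such that
$$\|J\|_\infty\le C_q\|f\|_{-1,\infty},\qquad \|J\|_q\le C_q\|f\|_{-1,q}.$$

*Proof.* We may assume $\|f\|_{-1,\infty}=1$. Put $P=\|f\|_{-1,q}$ and
$$\Sigma(\phi)=\sum_e\min\big(|\nabla\phi(e)|,|\nabla\phi(e)|^{q'}\big).$$
Let $\Omega=\{G_\phi>C'\}$, where $C'$ is a large constant. Apply the $L^\infty$ bound in (2.3) to the part of $|\nabla\phi|$ below one, and the weak bound to the rest. This gives $|\Omega|\le C\Sigma(\phi)$.

By (2.4), $\phi$ is $C$-Lipschitz outside $\Omega$. Let $g$ be a $C$-Lipschitz extension of this restriction. The gradients of $g$ and $\phi$ differ on at most $2d|\Omega|$ edges, so
$$\|\nabla(\phi-g)\|_1+\|\nabla g\|_{q'}^{q'}\le C_q\Sigma(\phi).$$
Therefore
$$\langle f,\phi\rangle\le\|\nabla(\phi-g)\|_1+P\|\nabla g\|_{q'}\le P^q+C_q\Sigma(\phi).$$

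Let $\mathcal K$ be the compact convex set of divergences of local flows with $\|J\|_\infty\le1$ and $\|J\|_q\le P$. Scale any nonconstant $\phi$ so that $\Sigma(\phi)=P^q$. Direct a flow of size $\min(1,|\nabla\phi|^{q'-1})$ along each edge toward the smaller value of $\phi$. Its divergence lies in $\mathcal K$, and its pairing with $\phi$ is $P^q\ge\langle f,\phi\rangle/(1+C_q)$. Thus no hyperplane strictly separates $f/(1+C_q)$ from $\mathcal K$, so this function belongs to $\mathcal K$. $\blacksquare$

### C. Random Matching and Concentration

Let $W_M$ be the $W_\infty$ distance between the uniform measure on $[0,1]^d$ and the empirical measure of $M$ independent uniform points. Outside an event of probability $O(M^{-2})$,

$$W_M\le C\frac{(\log M)^{3/4}}{\sqrt M}\quad(d=2),\qquad W_M\le C\Big(\frac{\log M}{M}\Big)^{1/d}\quad(d\ge3).\tag{2.5}$$

The reverse inequalities, with smaller constants, hold with probability tending to one. These results are due to Leighton and Shor [12] and to Shor and Yukich [18]. See [19, Theorem 1.1 and Section 1.1] for this formulation.

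We also need a variance bound [20]. Let $Y_i$ be independent, and let $Z=\sup_s\sum_is_i(Y_i)$ over a countable family of centered functions with $|s_i|\le1$. Then

$$\operatorname{Var}Z\le C\Big(\mathbb EZ+\sup_s\sum_i\operatorname{Var}s_i(Y_i)\Big).\tag{2.6}$$

## III. Optimal Flocking Time under Degree and Volume Constraints

Let the initial positions lie in $[0,L]^d$, where $L\ge1$. Let $n$ be the power of two with $n\le L<2n$. Divide the cube into $n^d$ congruent cells indexed by $\Lambda$, and put $\rho=N/n^d$.

The initial cell of agent $i$ is $z_i$, and $r_{ij}=1+|z_i-z_j|$. The agents *of a cell* are always those that started there. We work in the frame in which the mean velocity is zero.

For $\sigma\in\{-1,1\}^d$, an agent has *type $\sigma$* if $\sigma_lv_i^l\ge1/K$ for every coordinate $l$. The initial state is **$K$-regular** if:

- $|v_i|\le K$ for all $i$;
- each cell has at most $K\rho$ agents;
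- each cell has at least $\rho/K$ agents of each type.

Under any choice of weights, the velocity bound gives

$$\psi_{ij}(t)\asymp r_{ij}^{-\beta}\qquad(0\le t\le1).\tag{3.1}$$

Let $T(k,V)$ be the infimum of flocking times over schedules with $\deg_i\le k$ and $\operatorname{vol}(\mathcal G)\le V$ at all times.

The *momentum field* is $m(z)=\rho^{-1}\sum_{z_i=z}v_i(0)$. An $\mathbb R^d$-valued flow $J$ is *admissible* if $\operatorname{div}J=m$ and, when $\beta>1$, it is local. Its *load* is

$$b_J(z)=\sum_w|J_{zw}|\,|z-w|^\beta\quad(\beta\le1),\qquad b_J(z)=\sum_w|J_{zw}|^\gamma\quad(\beta>1).$$

Define

$$\Theta=\Theta(k,V)=\min_{J\text{ admissible}}\left\{\frac{1+\max_zb_J(z)}{k}+\frac{\rho}{V}\sum_z\big(1+b_J(z)\big)\right\}.\tag{3.2}$$

Finally, put
$$\ell_\infty=\max_l\|m^l\|_{-1,\infty},\qquad \ell_q=|\Lambda|^{-1/q}\max_l\|m^l\|_{-1,q}.$$
Lemma 2.3 applies to the fields $\rho^{-1}\sum_{z_i=z}(v_i^l)_\pm$. It shows that $1+\ell_\infty$ is, up to constants, one plus the least distance within which the positive and negative momenta can be matched in every coordinate.

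**Theorem 3.1** (*Optimal Flocking Time*). Let $d\ge1$, $p\in(1,2)$, $\beta>0$ and $K\ge1$. There are constants $c,C>0$ such that, for every $K$-regular initial state, every $1\le k\le\rho$ and every $V>0$,

$$T(k,V)\ge c\min(\Theta,1),\qquad\text{and}\qquad T(k,V)\le C\Theta\quad\text{if }\Theta\le c.$$

If $\beta>1$, then for all $k,V>0$,

$$\Theta\asymp\frac{(1+\ell_\infty)^\gamma}{k}+\frac{N(1+\ell_\gamma)^\gamma}{V}.\tag{3.3}$$

If $\beta\ge p$, the upper bound is attained using only edges between agents of the same or adjacent cells.

Formula (3.3) follows from (2.2) and Lemma 2.4, applied to each coordinate. We prove the upper bound in Subsections A and B, and the lower bound in Subsection C.

### A. Decomposition of the Momentum Field

We will divide the agents into spatially overlapping teams, each with zero total momentum. Every team then reaches the global mean velocity by itself. The size of the teams must adapt to the local load, which we arrange by a stopping construction of Calderón–Zygmund and Whitney type [14].

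For a dyadic cube $B\subset\Lambda$ of side $r_B$, let
$$B^*=\{z\in\Lambda:\operatorname{dist}(z,B)\le4r_B\}.$$
Call $B$ and $B'$ *neighbors* if $B'\subset B^*$ and $B\subset B'^*$. Put $D_{BB'}=1+\operatorname{diam}(B\cup B')$.

**Lemma 3.2** (*Blocks*). Let $J$ be admissible with load $b$, and let $0<\eta\le1/2$. There are a partition of $\Lambda$ into dyadic cubes, called blocks, and antisymmetric vectors $F_{BB'}\in\mathbb R^d$ with the following properties. The constants $C$ do not depend on $\eta$.

(a) Each cell lies in at most $q_0=q_0(d)$ boxes $B^*$. If $B^*$ meets $B'^*$, then $r_{B'}\le2r_B$. Blocks containing adjacent cells are neighbors.

(b) $\max_Br_B^\gamma\le C_\eta(1+\max b)$ and $\sum_B|B|r_B^\gamma\le C_\eta\sum_z(1+b(z))$.

(c) $\sum_{B'}F_{BB'}=m(B)$ and $\sum_{B'}|F_{BB'}|\le C\eta|B|$.

(d) If $\beta>1$, then $F_{BB'}=0$ unless $B$ and $B'$ are neighbors. If $\beta\le1$, then $\sum_{B'}|F_{BB'}|D_{BB'}^\beta\le Cr_B^\beta|B|$.

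*Proof.* Call a dyadic cube $H$ *heavy* if $b(H)>\eta^4r_H^\gamma|H|$. Define
$$R(z)=\max\Big\{1,\ \max_{H\text{ heavy}}\Big(3r_H-\frac{\operatorname{dist}(z,H)}{100}\Big)\Big\}.$$
This function is $1/100$-Lipschitz. The blocks are the maximal dyadic cubes with $r_B\le\min_BR$.

A heavy cube satisfies $r_H^\gamma\le\eta^{-4}\max b$. Only maximal heavy cubes matter in the definition of $R$. They are disjoint, and each contributes at most $Cr_H^\gamma|H|\le C_\eta b(H)$ to $\sum_zR(z)^\gamma$. This proves (b).

If $\Lambda$ is the only block, take $F=0$. Otherwise the dyadic parent of each block $B$ contains a cell where $R<2r_B$, and hence
$$0.96\,r_B\le R\le2.06\,r_B\quad\text{on }B^*.\tag{3.4}$$
Side lengths are powers of two, so $r_{B'}\le2r_B$ whenever $B^*$ meets $B'^*$. The blocks with $z\in B^*$ are disjoint, have side comparable to $R(z)$, and lie within $CR(z)$ of $z$. Their number is therefore bounded.

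By (3.4), no block is heavy. Since $B^*$ meets a bounded number of blocks, all of comparable size,
$$b(B^*)\le C\eta^4r_B^\gamma|B|.\tag{3.5}$$
It follows that
$$\sum_{z\in B^*}\sum_w|J_{zw}|\min\Big(1,\frac{|z-w|}{r_B}\Big)\le C\eta^2|B|.\tag{3.6}$$
For $\beta\le1$, this uses $\min(1,s)\le s^\beta$. For $\beta>1$, it uses locality, Hölder's inequality and $\gamma<2$.

Normalize the functions $(1-\operatorname{dist}(z,B)/(\eta r_B))_+$ to obtain a partition of unity $(\chi_B)$. Their sum before normalization lies in $[1,q_0]$. For $z\in B^*$ and any $w$,
$$\sum_{B'}|\chi_{B'}(z)-\chi_{B'}(w)|\le\frac C\eta\min\Big(1,\frac{|z-w|}{r_B}\Big).\tag{3.7}$$
Indeed, if $|z-w|\le r_B$, at most $2q_0$ blocks contribute, and their sides are comparable to $r_B$. Otherwise we bound the sum by two.

Define
$$F_{BB'}=\sum_{z\in B}m(z)\chi_{B'}(z)-\sum_{z\in B'}m(z)\chi_B(z)+\frac12\sum_{z,w}J_{zw}\big[\chi_B(z)\chi_{B'}(w)-\chi_B(w)\chi_{B'}(z)\big].$$
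This array is antisymmetric. Summing over $B'$ gives
$$m(B)-\langle m,\chi_B\rangle+\langle\operatorname{div}J,\chi_B\rangle=m(B).$$

For $B'\ne B$, the first two terms involve only the $\lfloor2\eta r_B\rfloor$ layers of cells on either side of the boundary of $B$. Since $|m|\le K^2$, their total absolute contribution is at most $C\eta|B|$. The bracket in the last term vanishes unless $z$ or $w$ lies in $B^*$. The sum of its absolute values over $B'$ is at most twice the left side of (3.7). Thus (3.6) and (3.7) prove (c).

Suppose that $\chi_B(z)\chi_{B'}(w)>0$ for some $z,w$ with $|z-w|\le1$. Then $w\in B^*\cap B'^*$, and every cell of $B'$ lies within
$$\eta r_B+1+\eta r_{B'}+(r_{B'}-1)\le4r_B$$
of $B$. By symmetry, the blocks are neighbors. This completes (a) and proves (d) for $\beta>1$.

Now let $\beta\le1$. In the first two terms of $F_{BB'}$, we have $D_{BB'}\le Cr_B$. In a nonzero summand of the last term, (3.4) and the Lipschitz bound on $R$ give $D_{BB'}\le C(r_B+|z-w|)$. Since $\min(1,s/r)(r+s)^\beta\le2s^\beta$, inequality (3.7) bounds the weighted contribution of that term by $C\eta^{-1}b(B^*)$. Then (3.5) proves (d). $\blacksquare$

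An edge acts on all velocity coordinates at once. The following lemma lets us prescribe a transfer of momentum in all coordinates simultaneously.

**Lemma 3.3** (*Combining Types*). Let $a>0$.

(a) Suppose that vectors $u_\sigma$, $\sigma\in\{-1,1\}^d$, satisfy $\sigma_lu_\sigma^l\ge a$ for all $l$. Every $y$ with $|y|\le a$ is a convex combination $\sum_\sigma\theta_\sigma u_\sigma$, with coefficients continuous in $(u_\sigma)$.

(b) Suppose that piecewise continuous functions $f_\sigma:[0,t_0]\to\mathbb R^d$ satisfy $\sigma_lf_\sigma^l\ge a$ for all $l$. For every $|y|\le at_0$, there are $t_\sigma\in[0,t_0]$ with $\sum_\sigma\int_0^{t_\sigma}f_\sigma=y$.

*Proof.* Pair the types that differ only in the last sign. In each pair, take the unique convex combination whose last coordinate is $y^d$. The resulting vectors satisfy the hypothesis in the other $d-1$ coordinates. Repeating this proves (a).

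For (b), given a probability vector $(\theta_\sigma)$, let $u_\sigma$ be the average of $f_\sigma$ over $[0,t_0\theta_\sigma]$. Use the right limit at zero if $\theta_\sigma=0$. Part (a), with target $y/t_0$, returns a new probability vector that depends continuously on $\theta$. Take a fixed point by Brouwer's theorem and set $t_\sigma=t_0\theta_\sigma$. $\blacksquare$

### B. Construction of the Schedule

*Proof of the upper bound in Theorem 3.1.* Apply Lemma 3.2 to a minimizer in (3.2). The constant $\eta$ is fixed small enough for Steps 1 and 2. The threshold for $\Theta$ is chosen last. It makes $\rho\ge k\ge1/\Theta$ as large as needed and keeps the total duration $C\Theta$ below one, so (3.1) applies throughout.

For $z_i\in B$, set
$$\kappa_i=2+\lfloor c_0r_B^\gamma/\Theta\rfloor .$$
Lemma 3.2(b) gives $\max_Br_B^\gamma\le Ck\Theta$ and $\rho\sum_B|B|r_B^\gamma\le CV\Theta$. Also $V\ge N/\Theta$. For small $c_0$ and $\Theta$, we therefore have $\kappa_i\le k$ and $\sum_i\kappa_i\le V$. It suffices to keep $\deg_i\le\kappa_i$. We will use
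$$r_B^\gamma/\Theta\le C\min(\rho,\kappa_i)\qquad\text{whenever }z_i\in B^*.\tag{3.8}$$

In Steps 1 and 3, we prescribe effective weights $\omega_{ij}$ and solve the resulting velocity equation. Integrating the velocities gives the positions. The trajectory then solves (2.1) with the fractional weights $a_{ij}=\omega_{ij}/\psi_{ij}$.

*Step 1: Long transfers, needed only for $\beta\le1$.* Select $\nu_0=\lceil\rho/K\rceil$ agents of each type in each cell. Put $a=K^{1-p}$ and $t_1=C_1\Theta$.

For each unordered pair of blocks with $F_{BB'}\ne0$, fix an order $(B,B')$. Join the selected type-$\sigma$ agents of $B$ to the selected type-$(-\sigma)$ agents of $B'$ with effective weight
$$\frac{\theta_\sigma\,\rho\,|F_{BB'}|}{a\,t_1\,\nu_0^2\,|B|\,|B'|}.$$
To define $\theta_\sigma$, let $u_\sigma$ be the current average of $\Gamma(v_i-v_j)$ over these pairs, with $i$ in $B$. While every velocity is within $1/(2K)$ of its initial value, $\sigma_lu_\sigma^l\ge a$. Lemma 3.3(a) then gives continuous feedback coefficients with
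$$\sum_\sigma\theta_\sigma u_\sigma=aF_{BB'}/|F_{BB'}|.$$
Momentum passes from $B$ to $B'$ at the constant rate $\rho F_{BB'}/t_1$.

By Lemma 3.2(c), the effective weights at any agent sum to at most $C\eta/t_1$. Velocities therefore change by at most $C\eta<1/(2K)$ up to time $t_1$, and Peano's theorem gives a solution on all of $[0,t_1]$. At time $t_1$, every block has zero momentum.

By Lemma 3.2(d), an agent of $B$ satisfies
$$\sum_ja_{ij}\le Cr_B^\beta/t_1,\qquad a_{ij}\le Cr_B^\beta/(t_1\nu_0).$$
For large $C_1$, inequality (3.8) lets us apply Lemma 2.2. We obtain a schedule after which all block momenta are arbitrarily small and the regularity conditions hold with $2K$.

The residual block momenta sum to zero. They are therefore the divergence of an arbitrarily small antisymmetric array on a spanning tree of neighboring blocks. Rename the current momentum field, the corresponding array, and $2K$ as $m$, $F$, and $K$. For every $\beta$, we may now assume that Lemma 3.2(c) holds and that $F$ is supported on neighbors.

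*Step 2: Teams with zero momentum.* Put
$$m_B=m\,1_B-\sum_{B'}F_{BB'}\frac{1_{B\cup B'}}{|B|+|B'|}.$$
This field is supported in $B^*$ and has sum zero. Moreover, $\sum_Bm_B=m$, and $|m_B|\le C\eta$ outside $B$. Let
$$\nu_1=\Big\lfloor\frac{\rho}{3q_0K}\Big\rfloor,\qquad \nu=\Big\lfloor\frac{\nu_1}{2^{d+1}K^2}\Big\rfloor .$$
Both numbers are comparable to $\rho$.

Fix a cell $z$ in a block $B_0$. For each $B\ne B_0$ with $z\in B^*$, reserve $\nu_1$ *candidates*, $\nu$ *receivers* and $\nu$ *donors* of each type in $z$. Regularity allows all these sets to be disjoint. For small $\eta$, the vector
$$y=\rho\,m_B(z)-\sum_{\text{receivers}}v_i$$
satisfies $|y|\le C\eta\rho+\nu_1/(2K)\le\nu_1/K$.

Apply Lemma 3.3(b) on $[0,\nu_1]$ to the step functions that list the velocities of the candidates of each type. Assign to team $B$ its receivers and the first $\lfloor t_\sigma\rfloor$ candidates of each type. Their momentum differs from $\rho m_B(z)$ by at most $2^dK$. After doing this for all such $B$, assign every remaining agent of $z$, including the donors, to team $B_0$.

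We next remove the rounding errors exactly. Match the donors of type $\sigma$ with the corresponding receivers of type $-\sigma$. Distinct pairs evolve independently. Let $f_\sigma(t)$ be the total rate at which these receivers gain momentum if their edges are kept on.

On an interval of length $C_2/\rho$, velocities change by $O(C_2/\rho)$. For large $\rho$, it follows that $\sigma_lf_\sigma^l\ge c\rho$, with $c$ independent of $C_2$. Take $C_2=2^dK/c$. Lemma 3.3(b) gives a switch-off time for each type such that the total transfer cancels the error.

All these corrections run simultaneously, on a graph of maximum degree one, in time $C_2/\rho\le C_2\Theta$. Afterwards, the members of team $B$ in cell $z$ have momentum exactly $\rho m_B(z)$. For $B=B_0$, this follows from conservation of momentum in the cell.

Thus every team has zero total momentum. Team $B$ has between $\nu$ and $K\rho$ members in each cell of $B^*$, and none elsewhere.

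*Step 3: Approximate alignment within teams.* From now on, no edge joins different teams.

Suppose first that $\beta<p$. On a team of $M$ agents, use the complete graph with effective weights $c_3/(\Theta M)$. Its fractional weights are at most $Cc_3r_B^\beta/(\Theta M)$. Since $M\ge\nu$, inequality (3.8) gives the hypotheses of Lemma 2.2 for small $c_3$. By Lemma 2.1, the team aligns under these weights within time $C\Theta$.

Suppose next that $\beta\ge p$, and put $\lambda=c_3r_B^p/\Theta$. Designate $\nu$ members in each cell of $B^*$ as *relays*. One round consists of the following operations.

1. Align the team members in each cell, using a complete graph with effective weights $\lambda$ divided by their number.
2. For each coordinate direction in turn, join all relays of consecutive cells in that direction with effective weight $\lambda/\nu$. The relays of a cell keep a common velocity, and each line of cells evolves as a path with weights $\lambda$. Wait until every line has aligned.
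3. Repeat operation 1.

The box $B^*$ has sides at most $9r_B$. By Lemma 2.1, a round starting with velocity diameter $D$ takes time at most $C\Theta D^{2-p}$.

Operation 2 averages in each coordinate direction, so all relays finish it with one common velocity. The relays form at least a fraction $\nu/(K\rho)\ge c$ of the team in each cell. Operation 3 therefore reduces the diameter to at most $(1-c)D$. Finitely many rounds make the diameter as small as desired, and the sum of their durations is at most $C\Theta$.

Here $a_{ij}\le C\lambda/\nu$ and $\sum_ja_{ij}\le C\lambda$. Thus (3.8) again gives the hypotheses of Lemma 2.2 for small $c_3$.

In both cases, Lemma 2.2 yields a schedule of duration at most $C\Theta$ that makes all team diameters arbitrarily small. Team momenta remain exactly zero.

*Step 4: Exact alignment.* Connect each team by a fixed path. Since $B^*$ is a box, the path can visit the team cell by cell, using only edges within a cell or between adjacent cells. Its degrees are at most $2\le\kappa_i$.

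By Lemma 2.1 and (3.1), sufficient accuracy in Step 3 makes every team align within a further time $\Theta$. Each team has zero momentum, so all velocities are then zero. The total duration is at most $C\Theta$. For $\beta\ge p$, Step 1 is absent and all edges join the same or adjacent cells. $\blacksquare$

### C. Lower Bound on Flocking Time

In each coordinate, momentum passes only from a larger velocity to a smaller one. A long chain of relays must share a bounded total velocity drop, which makes it slow. We express this through the Hopf–Lax formula, a standard tool for transport inequalities [21], with velocity in the role of its time variable.

**Theorem 3.4** (*Transport Lower Bound*). Suppose that a schedule flocks a $K$-regular state by time $T\le1$. Assume that $\int_0^T\operatorname{vol}(\mathcal G)\,dt\le VT$ and
$$\sum_jA_{ij}(t)\,r_{ij}^{\gamma-\beta}\le k\qquad\text{for all }i,t.\tag{3.9}$$
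Then $\Theta(k,V)\le CT$. No relation between $k$ and $\rho$ is required.

Condition (3.9) follows from $\deg_i\le k$, so this theorem completes the proof of Theorem 3.1.

*Proof.* At least $N/K$ agents must change velocity by at least $1/K$. Since $|v_i'|\le C\min(k,\deg_i)$,
$$kT\ge c,\qquad VT\ge cN.\tag{3.10}$$

If $\beta\le1$, take the momentum actually exchanged between cells:
$$J_{zw}=\frac1\rho\sum_{z_i=z,\ z_j=w}\int_0^TA_{ij}\psi_{ij}\Gamma(v_i-v_j)\,dt .$$
This flow is admissible. By (3.1), its load satisfies $b_J(z)\le C\rho^{-1}\sum_{z_i=z}\int_0^T\deg_i\,dt$. Here $\gamma=\beta$, so $\max b_J\le CkT$ and $\rho\sum_zb_J(z)\le CVT$. Together with (3.10), this proves the claim.

Now let $\beta>1$, and fix a coordinate $u_i=v_i^l$. Suppose that functions $\phi$ and $E\ge0$ on $\Lambda$ satisfy
$$\phi(z)-\phi(w)\le|z-w|^\gamma+E(z)+E(w).\tag{3.11}$$
For $|h|\le K$, define
$$g(z,h)=\min_w\Big\{\phi(w)+E(w)+\Big(\frac{3K}{h+2K}\Big)^{\gamma-1}|z-w|^\gamma\Big\}.$$
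Taking $w=z$ and using (3.11) shows that $|g(z,h)-\phi(z)|\le E(z)$. The function $(r,s)\mapsto r^\gamma s^{1-\gamma}$ is convex and homogeneous of degree one, hence subadditive. Consequently,
$$g(z,h)-g(z',h')\le C\,\frac{|z-z'|^\gamma}{(h-h')^{\gamma-1}}\qquad(h>h').\tag{3.12}$$

Consider
$$\Phi(t)=\sum_i\int_0^{u_i(t)}g(z_i,h)\,dh .$$
We have $\Phi(T)=0$ and $\Phi(0)\ge\rho\langle m^l,\phi\rangle-K^2\rho\sum_zE(z)$. Differentiating $\Phi$ and integrating in time gives
$$\rho\langle m^l,\phi\rangle\le C\rho\sum_zE(z)+\int_0^T\sum_{u_i>u_j}A_{ij}\psi_{ij}P_{ij}\,dt,\tag{3.13}$$
where
$$P_{ij}=(u_i-u_j)^{p-1}\big(g(z_i,u_i)-g(z_j,u_j)\big).$$
Since $\gamma\le p$, inequality (3.12) yields $P_{ij}\le Cr_{ij}^\gamma$.

*The volume constraint.* For arbitrary $\phi$, inequality (2.4) and Young's inequality give (3.11) with $E=CG_\phi^{\gamma'}$. Since $\gamma\le\beta$, we have $\psi_{ij}P_{ij}\le C$. Thus (3.13) and (2.3) imply
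$$\langle m^l,\phi\rangle\le C\|\nabla\phi\|_{\gamma'}^{\gamma'}+CVT/\rho .$$
Optimizing over multiples of $\phi$ and using (2.2), we obtain $N\ell_\gamma^\gamma\le CVT$.

*The degree constraint.* Given $S\subset\Lambda$, put
$$R=(kT)^{1/\gamma},\quad G=G_{1_S},\quad \Omega=\{G>1/(2R)\},\quad \phi=R^\gamma1_S,\quad E=R^\gamma1_\Omega .$$
By (2.4), two cells outside $\Omega$, exactly one of which belongs to $S$, are at distance at least $R$. Hence (3.11) holds. The weak bound in (2.3), together with $\gamma>1$, gives
$$|\Omega|+\sum_{z\notin\Omega}(RG(z))^\gamma\le CR|\partial S|.\tag{3.14}$$

By (3.9), pairs with an endpoint cell in $\Omega$ contribute at most $Ck\rho|\Omega|$ to the integrand in (3.13). For every other pair, $g=\phi$ at both endpoints, so
$$P_{ij}\le CR^\gamma|1_S(z_i)-1_S(z_j)|^\gamma\le Cr_{ij}^\gamma\big[(RG(z_i))^\gamma+(RG(z_j))^\gamma\big].$$
By (3.9) and (3.14), the whole integrand is at most $Ck\rho R|\partial S|$. Therefore
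$$R^\gamma m^l(S)\le C(R^\gamma+kT)R|\partial S|,$$
which gives $\ell_\infty^\gamma\le CkT$. These two estimates, (3.10) and (3.3) prove the theorem. $\blacksquare$

**Corollary 3.5** (*Unconstrained Graph Selection*). Let $\beta>d+p$. If a $K$-regular state satisfies $(1+\ell_\infty)^p\le c\rho$, then the infimum of flocking times over all schedules is comparable to $(1+\ell_\infty)^p/\rho$.

*Proof.* Every graph satisfies (3.9) with $k=C\rho$, because $\sum_jr_{ij}^{p-\beta}\le C\rho$. Theorem 3.4 with $V=N^2$ gives the lower bound. For the upper bound, use Theorem 3.1 with $k=\rho$ and $V=\rho N$, and note that $\ell_p\le C\ell_\infty$. $\blacksquare$

**Remark 3.6** (*Implications for Graph Selection*).

(i) *Saturation of volume.* Let $\beta>1$. In the range of Theorem 3.1, the optimal time is inversely proportional to $V$, up to constants, until $V$ reaches
$$kN\Big(\frac{1+\ell_\gamma}{1+\ell_\infty}\Big)^\gamma .$$
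Additional volume then gains at most a constant factor.

(ii) *Velocity variance can help.* Let $n\ge2$, and place $\rho$ agents in each cell, where $\rho$ is a large multiple of $2^d$. Give them velocity $e_1/n$ if $z_i^1>n/2$, and $-e_1/n$ otherwise. For $u=v^1$, the energy identity gives
$$\int_0^T\sum_{i,j}A_{ij}\psi_{ij}|u_i-u_j|^p\,dt\le N/n^2 .$$
Flocking must reduce $\sum_iu_iz_i^1/n$ from order $N/n$ to zero. For $T\le1$, Hölder's inequality and (3.1) therefore give
$$N/n\le C(N/n^2)^{1/p'}(VTn^{-\gamma})^{1/p},\qquad\text{that is,}\qquad VT\ge cNn^{\gamma+p-2}.$$

Now add a vector $\sigma\in\{-1,1\}^d$ to each velocity, using all $\sigma$ equally often in each cell. The momentum field is unchanged, and the state becomes $2^d$-regular. There is an admissible local flow along $e_1$ with $|J|\le1$. For $k=\rho\ge n^{\gamma+p-2}$ and $V=\rho N$, the optimal time is now of order $1/\rho$, whereas it was at least $cn^{\gamma+p-2}/\rho$. If $\gamma+p>2$, the added variance gains a power of $L$. Thus the lower bound in [6] increases with the variance, but the true cost need not.

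(iii) *Connectivity.* If there is more than one block, the graphs in Steps 3 and 4 are disconnected. Alignment in optimal order of time is then completed while the algebraic connectivity $\lambda_2$ is zero.

## IV. Random Initial Data and Results

### A. Setup

Let $d\ge2$. The initial positions are independent and uniform in $[0,L]^d$. The initial velocities are independent of the positions and of each other. Their common law $\mu$ has compact support and mean zero, and it gives positive mass to every open orthant. The sampling law in the experiments of [6] has these properties.

We subtract the sample mean when applying Section III. Constants may now depend on $\mu$, and $L$ may vary with $N$. Put
$$\ell_*=1+\frac{(\log N)^{3/4}}{\sqrt\rho}\quad(d=2),\qquad \ell_*=1\quad(d\ge3).$$

### B. Optimal Schedules

**Theorem 4.1** (*Flocking Time for Random Data*). There are $K,C_0$ such that the following holds with probability tending to one as $N\to\infty$, provided that $\rho\ge C_0\log N$. The initial state is $K$-regular, and for all $k,V>0$,

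$$\Theta\asymp\begin{cases}\dfrac1k+\dfrac NV,& d\ge3\ \text{ or }\ \beta<1,\\[2ex]\dfrac1k\Big(1+\dfrac{(\log N)^{3/4}}{\sqrt\rho}\Big)^{\gamma}+\dfrac NV,& d=2\ \text{ and }\ \beta>1.\end{cases}$$

For $d=2$ and $\beta=1$, the first expression is a lower bound and the second is an upper bound, up to constants. Whenever $1\le k\le\rho$ and $\Theta\le c$, the same estimates hold for $T(k,V)$.

*Proof.* The sample mean tends to zero in probability. Chernoff's inequality and a union bound over cells and types then give regularity.

For the remaining estimates, condition only on the centered velocities. We may assume that $|v_i|\le K$ and that at least $N/K$ agents have $v_i^1\ge1/K$. The fields $X_i=1_{\{z_i\}}-|\Lambda|^{-1}$ are independent, identically distributed and centered, and $\rho m^l=\sum_iv_i^lX_i$.

Let $N/K\le M\le N$. Outside an event of probability $O(N^{-2})$, all cell counts of the first $M$ agents are comparable to $\rho$. Rescale (2.5) and its converse to cell units, and apply Lemma 2.3. Rounding points to cells changes $1+W_\infty$ by at most a constant factor. The norm below never exceeds $N$, so the exceptional events for the upper bound are negligible. We obtain
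$$1+\rho^{-1}\,\mathbb E\Big\|\sum_{i\le M}X_i\Big\|_{-1,\infty}\asymp\ell_* .\tag{4.1}$$

The function $H(a)=\mathbb E\|\sum_ia_iX_i\|_{-1,\infty}$ is a seminorm that is invariant under permutations. By Jensen's inequality, it does not increase when some coefficients are replaced by zero. Separating positive and negative parts and using convexity gives $H(v^l)\le2KH(1,\dots,1)$.

For a lower bound on $H(v^1)$, keep only $M=\lceil N/K\rceil$ coefficients that are at least $1/K$, and average over their permutations. This gives $H(v^1)\ge K^{-1}\mathbb E\|\sum_{i\le M}X_i\|_{-1,\infty}$. By (4.1), $1+\mathbb E\ell_\infty\asymp\ell_*$.

The variable $\rho\ell_\infty$ is the maximum over $l$ and $S$ of $\sum_iv_i^lX_i(S)/|\partial S|$. The summands are bounded by $K$. Their total variance is at most
$$K^2\rho\,\frac{\min(|S|,|\Lambda\setminus S|)}{|\partial S|^2}\le C\rho,$$
by the isoperimetric inequality in dimension $d\ge2$. Thus (2.6) gives $\operatorname{Var}\ell_\infty\le C(1+\mathbb E\ell_\infty)/\rho$. It follows that $1+\ell_\infty\asymp\ell_*$ with probability tending to one.

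For $d\ge3$, there is therefore a bounded admissible local flow, whose load is bounded for every $\beta$. Since $\Theta\ge1/k+N/V$ always holds, this settles $d\ge3$.

Let $d=2$. The nonzero eigenvalues of the grid Laplacian are comparable to $|j|^2/n^2$, where $0\ne j\in\{0,\dots,n-1\}^2$. Each normalized eigenfunction $\phi$ satisfies $\mathbb E\langle m^l,\phi\rangle^2\le K^2/\rho$. Hence
$$\mathbb E\ell_2^2\le C\log(2n)/\rho\le C .$$
Moreover, $\rho\ell_2$ is the supremum of $\sum_iv_i^l\phi(z_i)/n$ over $l$ and over $\phi$ with $\phi(\Lambda)=0$ and $\|\nabla\phi\|_2\le1$. Poincaré's inequality gives $\|\phi\|_2\le Cn$. The summands are therefore bounded and have total variance at most $C\rho$. By (2.6), $\ell_2\le C$ with probability tending to one.

Since $\ell_\gamma\le C\ell_2$, formula (3.3) settles $\beta>1$. Lemma 2.4 with $q=2$ gives the upper bound for $\beta=1$.

Finally, let $\beta<1$. Denote by $m_r$ the field obtained by averaging $m$ over dyadic squares of side $r$. Bernstein's inequality and a union bound give $|m_r|\le C/r$ at all scales, with probability tending to one. In each dyadic square $P$ of side $2r$, set
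$$J^{(r)}_{zw}=\frac{m_r(z)-m_r(w)}{|P|}\qquad(z,w\in P).$$
This flow has divergence $m_r-m_{2r}$ and load at most $Cr^{\beta-1}$. Since $m_1=m$ and $m_n=0$, the sum over dyadic $r<n$ is admissible and has bounded load. $\blacksquare$

For example, take $V=kN$ and a sufficiently large constant $k$. A planar flock with $\rho\ge(\log N)^{3/2}$ can then be aligned exactly in time of order $1/k$, whatever its diameter. For $\beta>1$ and $C_0\log N\le\rho\ll(\log N)^{3/2}$, this order of time is impossible.

### C. Schedules Chosen without the Velocities

Call a schedule *velocity-independent* if it is a measurable function of the initial positions and of independent randomness. This class includes the complete graph and every fixed graph designed from the initial positions.

**Theorem 4.2** (*Lower Bound without Velocity Information*). In the setting of Section IV.A, assume also that $\mu$ dominates a positive multiple of Lebesgue measure on some ball. For every velocity-independent schedule satisfying (3.9) with $k\ge1$, and every $T\le1$,

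$$\mathbb P(\text{flocking by time }T)\le Ce^{C\sqrt k\,T}\left[\sqrt N\Big(\frac{kT}{L^\gamma}\Big)^{1/(2-p)}+\frac1L\right]+\frac CN .$$

*Proof.* We may assume $n\ge2$. In this proof, we do not subtract the sample mean. Write $Q$ for a factor of the form $Ce^{C\sqrt kT}$, which may change from line to line.

Represent $\mu$ as a mixture in which one component has density $h^2$, with $h$ smooth and compactly supported. Mark the agents drawn from this component. Condition on the positions, the schedule, the marks and the unmarked velocities.

Put $\phi_i=(z_i^1-N^{-1}\sum_jz_j^1)/n$. Let $\zeta_i=\phi_ie_1$ for marked agents and $\zeta_i=0$ otherwise. Outside an event of probability $C/N$, we have $\sum_i|\zeta_i|^2\ge cN$.

Consider two initial velocity vectors in the support of the conditional law that differ by $s\zeta$, where $s>0$. Suppose that both solutions flock by time $T$. Denote their difference by $(\delta x,\delta v)=(\tilde x-x,\tilde v-v)$, and put
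$$\Delta_{ij}=\Gamma(\tilde v_i-\tilde v_j)-\Gamma(v_i-v_j).$$
Then
$$\delta v_i'=-\sum_jA_{ij}(\psi_{ij}\Delta_{ij}+\varepsilon_{ij}),\qquad |\varepsilon_{ij}|\le Cr_{ij}^{-\beta-1}|\delta x_i-\delta x_j|,$$
where $\varepsilon_{ij}=(\tilde\psi_{ij}-\psi_{ij})\Gamma(\tilde v_i-\tilde v_j)$ is antisymmetric.

The function $\Gamma$ is increasing and Hölder continuous with exponent $p-1$. Hence $\Delta_{ij}\cdot(\delta v_i-\delta v_j)\ge c|\Delta_{ij}|^{p'}$. For $\mathcal E=\|\delta v\|_2^2+k\|\delta x\|_2^2$, condition (3.9) now gives
$$\mathcal E'+c\sum_{i,j}A_{ij}\psi_{ij}|\Delta_{ij}|^{p'}\le Ck\|\delta x\|_2\|\delta v\|_2\le C\sqrt k\,\mathcal E .$$
Consequently,
$$\sup_{t\le T}\mathcal E+\int_0^T\sum_{i,j}A_{ij}\psi_{ij}|\Delta_{ij}|^{p'}dt\le Qs^2N.\tag{4.2}$$

The quantity $\sum_i\phi_i\,\delta v_i^1$ is initially at least $csN$. It vanishes at time $T$, because $\sum_i\phi_i=0$. We also have $|\phi_i-\phi_j|\le\min(1,Cr_{ij}/L)$, and therefore
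$$\sum_{i,j}A_{ij}\psi_{ij}|\phi_i-\phi_j|^p\le CkNL^{-\gamma}.$$
Integrate the derivative of $\sum_i\phi_i\,\delta v_i^1$. The terms containing $\varepsilon_{ij}$ contribute at most $CkT\sqrt N L^{-1}\sup\|\delta x\|_2$. Hölder's inequality and (4.2) give
$$csN\le(Qs^2N)^{1/p'}(kTNL^{-\gamma})^{1/p}+QsN/L .$$
If $Q/L\ge c/2$, the asserted probability bound is trivial. Otherwise,
$$s\le s_0:=Q\,(kTL^{-\gamma})^{1/(2-p)}.$$

Let $f$ be the product density of the marked velocities. Within its support, the flocking event meets every line $v+s\zeta$ in a parameter set of diameter at most $s_0$. On each such line, the maximum of $f$ is at most its total variation. Fubini's theorem and the Cauchy–Schwarz inequality bound the conditional probability by
$$s_0\int|\partial_\zeta f|\le s_0\Big(\int_{\{f>0\}}\frac{|\partial_\zeta f|^2}{f}\Big)^{1/2}=2s_0\|\partial_1h\|_2\Big(\sum_i|\zeta_i|^2\Big)^{1/2}\le Cs_0\sqrt N .$$
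The cross terms vanish because $\int h\,\partial_1h=0$. $\blacksquare$

**Corollary 4.3** (*Polynomial Gain from Observation*). Under the assumptions of Theorem 4.2 on $\mu$, let $d=2$, $\beta>2+p$ and $\rho\asymp N^{2(p-1)/(p+1)}$. With probability tending to one, the optimal flocking time over all schedules has order $1/\rho$. Every velocity-independent schedule has probability $o(1)$ of flocking by a time $T=o(\rho^{-1/2})$.

*Proof.* The first claim follows from Corollary 3.5 and the bound on $\ell_\infty$ in the proof of Theorem 4.1. Every schedule satisfies (3.9) with $k=C\rho$. Since $L^2\asymp N/\rho$, the choice of $\rho$ gives
$$\sqrt N\,(kTL^{-p})^{1/(2-p)}\asymp(\sqrt\rho\,T)^{1/(2-p)}.$$
Theorem 4.2 proves the second claim. $\blacksquare$

These two time scales differ by the factor $N^{(p-1)/(p+1)}$, which is $N^{1/5}$ for $p=3/2$. In particular, the complete graph is slower than a suitable sequence of its subgraphs by a power of $N$.

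## V. Conclusion and Discussion

For regular initial states, degree bounds $k\le\rho$ and short deadlines, the relation between flocking time and connection resources is given up to constants by the static problem (3.2). When $\beta>1$, the required volume is determined by a mean transport distance of the momentum, and the required degree by a maximal one. The exponent $\min(\beta,p)$ compares two ways of covering a distance $R$: a direct edge costs $R^\beta$, while relays cost $R^p$.

The construction also shows what a policy can gain from observing velocities. It can form small teams whose mean velocities equal the global mean, so that alignment need not spread across the whole flock. For random planar data with $\beta>1$, the unavoidable size of the largest team is set by minimax matching. Theorem 4.2 shows that schedules chosen without the velocities can lose a power of $N$.

The results have several limits. The schedules use the entire initial state and may switch many times. The constants are not optimized, and the experiments of [6], with $N=20$, lie outside the dense regime considered here. We have not treated deadlines long enough for the motion to rearrange the flock. For random data with $d=2$, $\beta=1$ and $\rho\ll(\log N)^{3/2}$, we have only the two bounds on $\Theta$ in Theorem 4.1. It also remains open how closely a policy with only local observations can approach $\Theta$.
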